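# Skipping short-circuits the gaps: the diffusion limit of the Skipping Sampler on an arbitrary Borel set

Claude

*Autonomous unpublished manuscript*

**Abstract**

The Skipping Sampler is a Metropolis algorithm for a density $\rho$ conditioned on a set $C$, in which a proposal that misses $C$ keeps moving along its line until it re-enters. We find its limit as the step size $h$ tends to zero, for every fixed Borel set $C\subset\mathbb R^d$, $d\ge2$, of positive probability. We assume a radial proposal with finite variance, a halting index of larger order than $1/h$, and a density that is locally bounded below and quasi-concave on $C$ up to a constant factor. On the time scale $h^{-2}$, the transition operators converge to the semigroup of the Langevin diffusion on the convex hull of $C$, with the complement of $C$ short-circuited. The proof rests on a new Sobolev extension theorem for arbitrary Borel sets. If $C$ is bounded and $\rho$ is bounded above and below on $C$, the rescaled spectral gap and higher min–max values also converge. The limit never relaxes more slowly than the Langevin diffusion on the hull. For $1$-strongly log-concave $\rho$, its spectral gap is at least $(\frac14-o(1))\log(1/\varepsilon)$, where $\varepsilon$ is the probability of $C$ relative to its hull, and the Gaussian conditioned outside a slab is extremal. We do not obtain a rate in $h$.

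**Keywords:** Markov Chain Monte Carlo; Skipping Sampler; diffusion limit; darning; Sobolev extension; rare events.

**MSC-class:** 60J22, 60J46 (primary); 65C05, 46E35 (secondary).

## 1 Introduction

This article determines the small-step behaviour of the Skipping Sampler of Moriarty, Vogrinc and Zocca [15]. The sampler targets a conditional density

$$\pi=\frac{\rho\mathbf 1_C}{\rho(C)},\tag{1}$$

where $C\subset\mathbb R^d$ is a measurable set known only through membership tests. It is shown in [15] that the sampler is at least as efficient as the Random Walk Metropolis (RWM) algorithm with the same proposal. That comparison says little on the sets for which the method was designed, because RWM is extremely slow when $C$ has well separated components. It leaves open how the sampler moves on such sets, and which features of $C$ govern its speed.

The answer is suggested by an electrical analogy. For RWM with a small step $h$, the complement of $C$ is an insulator. For the Skipping Sampler on a smooth set, a step crosses a gap with probability of order $h$, while diffusing a unit distance takes order $h^{-2}$ steps. Two boundary points that see each other across a gap should therefore be wired together.

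We prove that, under the assumptions of Section 2, the complement of $C$ in its convex hull becomes a perfect conductor. The limit has the usual Langevin Dirichlet form, restricted to Sobolev functions on the hull whose gradient vanishes off $C$. The set need not be open or connected, and its boundary may have positive measure.

The main difficulty is that the sampler only compares values along straight segments with both ends in $C$. We must show that these separate one-dimensional constraints come from a single function on the hull. This is the content of Theorem 3.2. It holds for square-integrable gradients and fails, already for three triangles, for every smaller exponent.

In the limit, removing mass from $C$ without changing its hull can only accelerate the sampler. For strongly log-concave densities we find the sharp form of this acceleration.

### 1.1 Background and related work

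For smooth targets on $\mathbb R^d$, the convergence of small-step Metropolis chains to Langevin diffusions is due to Gelfand and Mitter [9]. Diaconis, Lebeau and Michel [6] analysed RWM on bounded connected Lipschitz domains. They obtained a spectral gap of order $h^2$ and, under further regularity, convergence of the rescaled eigenvalues to Neumann eigenvalues. Michel [14] treated domains with cusps. These are the closest precedents for Theorem 3.3, and they require a connected domain with a controlled boundary. Vempala and Wibisono [19] give non-asymptotic guarantees for uniform sampling from non-convex sets, assuming a Poincaré inequality and a volume growth condition on the set. Our results need no such hypotheses, but they are asymptotic.

Collapsing each of several holes to a point is known as *darning*; see Chen and Fukushima [4, Chapter 7]. Chen and Peng [5] approximate processes with darning, for finitely many compact holes, by adding fast jumps within each hole. Lou [13] gives a lattice approximation. In those works the approximation is built from the prescribed holes, whereas here the darning has to emerge from the lines. In one dimension, spaces of functions whose derivative vanishes on a given set are studied by Li and Ying [11].

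We use Mosco's variational method [16], for which non-dense domains are treated in [5]. The passage from difference quotients to gradients is in the spirit of Bourgain, Brezis and Mironescu [2]. Theorem 3.2 is related to the tomography of one-forms with partial data. Ilmavirta and Mönkkönen [10] assume that the integrals vanish on all full lines through an open set on which the form is closed. We have only segments, and no open set. The iteration in Lemma 5.6 is of De Giorgi type, and the rearrangement in Section 5.4 adapts Gaussian symmetrisation [7].

Section 2 defines the sampler and its limit, and Section 3 states the results. Section 4 contains examples and discusses limitations. The proofs are in Section 5.

## 2 The sampler and its limit

Throughout, $d\ge2$, and $|A|$ denotes Lebesgue measure in the relevant dimension. The *essential support* of a Borel set $A$ consists of the points all of whose neighbourhoods meet $A$ in positive measure. We write $\operatorname{hull}(A)$ for the interior of its closed convex hull. Let $C$ be Borel with $\rho(C)>0$, and put $\Omega=\operatorname{hull}(C)$. After discarding a null set, $C\subset\Omega$.

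**Assumption 2.1.** The Borel probability density $\rho$ is bounded away from zero on compact subsets of $\Omega$. There is $\kappa>0$ such that $\rho(z)\ge\kappa\,(\rho(x)\wedge\rho(y))$ whenever $x,y,z\in C$ and $z\in[x,y]$.

This holds for every $C$ if $\rho$ is positive and log-concave, a Student density, or within a constant factor of one of these. It also holds for every positive continuous $\rho$ if $C$ is bounded.

### 2.1 The skipping chain

**Assumption 2.2.** The underlying proposal is $hR\Phi$. Here $\Phi$ is uniform on the unit sphere, and $R>0$ is independent of $\Phi$, has a density, and satisfies $\mathbb ER^2=d$. The halting index $K_h\in\mathbb N\cup\{\infty\}$ is deterministic and $hK_h\to\infty$ as $h\to0$.

This includes the proposal $N(0,h^2I)$. Other Gaussian covariances reduce to it by a linear change of variables.

Put $m=\mathbb ER$ and $L_j=R_1+\dots+R_j$, where the $R_i$ are independent copies of $R$. From $x\in C$, the sampler generates

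$$Z_j=x+hL_j\Phi,\qquad T=\min\{j\ge1:Z_j\in C\}.$$

If $T$ is finite and $T\le K_h$, it moves to $Z_T$ with probability $1\wedge\rho(Z_T)/\rho(x)$. Otherwise it stays at $x$. Its kernel $P_h$ is $\pi$-reversible [15]. With the inner product and norm of $L^2(\pi)$, set

$$\mathcal E_h(f)=h^{-2}\langle f,(I-P_h)f\rangle .\tag{2}$$

### 2.2 The short-circuited Langevin diffusion

Let $\mathcal D=\mathcal D(C)$ consist of those $f\in L^2(\pi)$ that are restrictions of a function $F\in H^1_{\rm loc}(\Omega)$ satisfying

$$\nabla F=0\ \text{ a.e. on }\Omega\setminus C,\qquad \mathcal E(f):=\frac12\int|\nabla F|^2\,d\pi<\infty.\tag{3}$$

The extension is unique: if $F=0$ on $C$, then $\nabla F=0$ a.e. on $C$, and hence on $\Omega$. The Poincaré inequality on bounded convex subsets of $\Omega$ shows that $(\mathcal E,\mathcal D)$ is closed.

Let $\mathcal L\ge0$ be the associated self-adjoint operator on the closure of $\mathcal D$, and let $\Pi$ be the orthogonal projection onto that closure. Define

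$$T_t=e^{-t\mathcal L}\,\Pi,\qquad t>0.$$

If $C$ is open then $\Pi=I$. For smooth $\rho$, the process then solves $dX=\frac12\nabla\log\rho(X)\,dt+dB$ inside $C$. For regular sets it is reflected at $\partial\Omega$, and each component of $\Omega\setminus\overline C$ acts as a single point at which no time is spent.

Finally, with $\inf\emptyset=\infty$, let

$$\nu_k(C)=\inf_{V\subset\mathcal D,\ \dim V=k+1}\ \max_{f\in V\setminus\{0\}}\frac{\mathcal E(f)}{\|f\|^2}.$$

Let $\lambda_k(h)$ be the corresponding min–max values of $I-P_h$ on $L^2(\pi)$. Thus $\lambda_1(h)$ is the spectral gap of the sampler and $\nu_1(C)$ is that of $T_t$.

## 3 Main results

**Theorem 3.1 (Diffusion limit).** *Let Assumptions 2.1 and 2.2 hold. If $n_h$ are integers with $h^2n_h\to t>0$, then*

$$P_h^{\,n_h}f\longrightarrow T_tf\quad\text{in }L^2(\pi),\qquad\text{for every }f\in L^2(\pi).$$

*Consequently, for every initial law $\mu\ll\pi$, the law of the chain after $n_h$ steps converges in total variation to $\mu T_t$. Moreover, for $0<t_1<\dots<t_k$ and bounded Borel functions $g_i$,*

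$$\mathbb E_\mu\prod_{i=1}^k g_i\big(X_{\lfloor t_i/h^2\rfloor}\big)\longrightarrow\int T_{t_1}\big(g_1\,T_{t_2-t_1}(g_2\cdots T_{t_k-t_{k-1}}g_k)\big)\,d\mu .$$

The limit does not depend on the law of $R$ or on the halting index. Its identification uses the next result, which involves no probability. For a vector field $v$, write

$$I(x,y)=\int_0^1v\big(x+t(y-x)\big)\cdot(y-x)\,dt .$$

**Theorem 3.2 (Extension to the convex hull).** *Let $C\subset\mathbb R^d$ be Borel with $|C|>0$, and let $\Omega=\operatorname{hull}(C)$. Suppose that $v\in L^2_{\rm loc}(\Omega;\mathbb R^d)$ vanishes off $C$, and that a Borel function $f:C\to\mathbb R$ satisfies*

$$f(y)-f(x)=I(x,y)\qquad\text{for a.e. }(x,y)\in C\times C.\tag{4}$$

*Then there is $F\in H^1_{\rm loc}(\Omega)$ with $F=f$ a.e. on $C$ and $\nabla F=v$ a.e. on $\Omega$.*

The hypothesis concerns only segments between points of $C$, and these may cover a very small part of $\Omega$. Section 4.4 shows that $L^2$ cannot be replaced by $L^p$ for any $p<2$.

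**Theorem 3.3 (Spectral asymptotics).** *Let Assumptions 2.1 and 2.2 hold. Suppose that $C$ is bounded and that $\rho$ is bounded above and away from zero on $C$. Then, for every $k\ge1$,*

$$\lim_{h\to0}h^{-2}\lambda_k(h)=\nu_k(C)\in(0,\infty].$$

For the last result, let $\phi$ be the standard normal density on $\mathbb R$, let $\Psi(\beta)=\int_\beta^\infty\phi$, and put

$$\Lambda(\beta)=\inf\Big\{\int_\beta^\infty u'^2\phi\ :\ u(\beta)=0,\ \int_\beta^\infty u^2\phi=1\Big\}.$$

**Theorem 3.4 (Rarity accelerates the limit).** *Let $\rho$ be bounded away from zero on compact subsets of $\Omega$.*

*i) If $C\subset C'\subset\Omega$ with $C'$ Borel, then $\nu_k(C)\ge\nu_k(C')$ for all $k$. In particular, $\nu_k(C)$ is at least the $k$-th Neumann min–max value $\nu_k(\Omega)$ of the Langevin diffusion on $\Omega$.*

*ii) Suppose that $\rho=e^{-V}$, where $V(x)-|x|^2/2$ is convex. Put $\varepsilon=\rho(C)/\rho(\Omega)$ and define $\beta\ge0$ by $2\Psi(\beta)=\varepsilon$. Then*

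$$\nu_1(C)\ \ge\ \tfrac12\Lambda(\beta)\ \ge\ \max\{\tfrac12,\tfrac18\beta^2\}.$$

*The first inequality is an equality when $\rho$ is standard Gaussian and $C=\{|x_1|>\beta\}$.*

As $\varepsilon\to0$ we have $\beta^2\sim2\log(1/\varepsilon)$. Under Assumption 2.2 and the hypothesis of part (ii), Theorem 3.1 therefore gives, for every Borel set of positive probability,

$$\lim_{h\to0}\big\|P_h^{\lfloor t/h^2\rfloor}f-\pi(f)\big\|\le e^{-t\Lambda(\beta)/2}\,\|f-\pi(f)\| .$$

The exponent depends on $C$ only through $\varepsilon$, does not depend on $d$, and grows as $\varepsilon$ decreases.

## 4 Examples and discussion

### 4.1 Example 1: Removing hyper-strips

Let $\rho$ be standard Gaussian and $C=\bigcap_{i=1}^k\{|\varphi_i\cdot x|>a_i\}$, with unit vectors $\varphi_i$ and $a_i>0$. Up to scaling, this is the first example of [15]. Here $\Omega=\mathbb R^d$, and the union of the strips is connected. In the limit, all cells of $C$ are therefore joined at one point.

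It follows that $\nu_1(C)$ equals the smallest principal Dirichlet eigenvalue of $-\frac12(\Delta-x\cdot\nabla)$ among the cells. For the lower bound, subtract from $F$ its value on the strips. For the upper bound, take the ground state of the minimising cell minus its reflection in the origin.

The Hermite polynomial of degree six has largest zero $\beta\approx3.324$, at which $\Lambda(\beta)=6$ and $2\Psi(\beta)>0.0008$. For the value $\rho(C)\approx0.0007$ reported in [15], Theorem 3.4 gives $\nu_1(C)\ge3$. This is six times the gap of the unconditioned diffusion, whatever the number of cells.

### 4.2 Example 2: Two balls

Let $\pi$ be uniform on two equal balls at positive distance. The limit is Brownian motion reflected on the two outer hemispheres, with the two inner hemispheres collapsed to one common point. Hence $\lambda_1(h)/h^2$ has a positive limit that does not depend on the distance between the balls. The gap of RWM with a Gaussian proposal is exponentially small in $h^{-2}$.

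### 4.3 Example 3: A nowhere dense set

Let $\pi$ be uniform on a product of Cantor sets of positive length. Then $\Omega\setminus C$ is open and connected, so any $F$ as in (3) is constant there. On almost every line parallel to an axis, $F$ is continuous and $C$ is nowhere dense. Thus $\mathcal D$ contains only constants, and $\lambda_1(h)/h^2\to\infty$.

### 4.4 Sharpness and limitations

Take the planar triangle with vertices $(1,0)$ and $(2,\pm\eta)$, for small $\eta$, together with its rotations through $\pm120^\circ$. Let $C$ be their union. No line meets all three triangles, and a segment joining two of them passes through the two long sides that face each other.

Set $f=0$ on one triangle. On each of the other two, let $f$ be affine in the angle at the tip, equal to $0$ on the side facing the first triangle and to $1$ on the other long side. Then $v=\mathbf 1_C\nabla f$ lies in $L^p$ for all $p<2$, and (4) holds. However, $\Omega\setminus\overline C$ is connected, so an extension would have to equal both $0$ and $1$ there. The exponent in Theorem 3.2 is therefore optimal.

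Our limits are taken with $C$ and $d$ fixed. They do not say how small $h$ must be, and in high dimension it may have to be very small, since few lines join distant components. For unbounded $C$ we prove convergence of the semigroups but not of the spectral gaps. Time is counted in steps of the chain. If $C$ has finite perimeter and $\rho$ is bounded, the first proposal misses $C$ with stationary probability $O(h)$. A step then costs $O(1+hK_h)$ membership tests on average, and $hK_h$ may grow arbitrarily slowly.

## 5 Proofs

The notation $\lesssim$ hides a constant that is independent of the parameters being sent to a limit.

### 5.1 Proof of Theorem 3.1

The argument uses Theorem 3.2, which is proved independently in Section 5.2.

Let $d\theta$ be the uniform probability on the sphere. Give the oriented lines $\ell=\{y+t\theta:t\in\mathbb R\}$, $y\perp\theta$, the measure $d\ell=dy\,d\theta$, so that $dx\,d\theta=dt\,d\ell$. We identify each line with $\mathbb R$.

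Extend $(L_j)$ to a two-sided random walk with $L_0=0$. Let $\mathcal N$ be a stationary renewal process with spacings distributed as $hR$. For $G\ge0$, the Palm formula reads

$$hm\,\mathbb E\sum_{t\in\mathcal N}G(t,\mathcal N)=\int\mathbb E\,G\big(t,\{t+hL_j\}_{j\in\mathbb Z}\big)\,dt.\tag{5}$$

A *skip* is a pair $a<b$ of consecutive points of $\mathcal N\cap C$ that are at most $K_h$ renewal steps apart. By (2) and (5),

$$\mathcal E_h(f)=\frac1{2\rho(C)}\int\frac mh\,\mathbb E\sum_{\text{skips }(a,b)}\big(f(b)-f(a)\big)^2\big(\rho(a)\wedge\rho(b)\big)\,d\ell.\tag{6}$$

**Lemma 5.1.** *There are constants $M,M',p_0>0$, depending only on the law of $R$, with the following properties for Borel sets $A\subset\mathbb R$.*

*i) $\sum_{j\ge0}\mathbb P(L_j\in A)\le M(1+|A|)$.*

*ii) If $A\subset(0,\infty)$ and $|A|\ge M$, then $(L_j)_{j\ge0}$ visits $A$ with probability at least $p_0$.*

*iii) If $A\subset(0,\infty)$ and $\tau$ is the time of the first visit, with $L_\infty=\infty$, then $\mathbb E|A\cap(0,L_\tau)|\le M'$.*

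*Proof.* Since $R$ has a density and finite mean, Stone's decomposition [18] applies: the renewal measure is the sum of a finite measure and a measure with a bounded density tending to $1/m$. This gives (i). It also shows, after enlarging $M$, that any $A$ as in (ii) has a subset of length one whose expected number of visits is at least $1/(2m)$. By (i) and the strong Markov property, that expectation is at most $2M$ times the probability of a visit. This proves (ii).

For (iii), divide the walk into rounds. A round ends when the walk has passed a further length $M$ of $A$; if no more than this length remains, the round is the last. By (ii), the expected number of rounds up to the first visit is at most $1/p_0$. By Lorden's inequality [12], the mean overshoot over any level is at most $\mathbb ER^2/m$. Each round therefore covers an expected length of $A$ of at most $M+d/m$. ∎

**Proposition 5.2.** *If $f\in\mathcal D$, then $\limsup_{h\to0}\mathcal E_h(f)\le\mathcal E(f)$.*

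*Proof.* On almost every line, $F$ is locally absolutely continuous in $\Omega$, with derivative $F'=\nabla F\cdot\theta$ vanishing off $C$. Hence

$$(F(b)-F(a))^2\le|C\cap(a,b)|\int_a^bF'^2 .$$

The integrand with respect to $d\ell$ in (6) is thus at most $\int_{C\cap\ell}F'(t)^2w_h(t)\,dt$, where

$$w_h(t)=\frac mh\,\mathbb E\Big[\,|C\cap(a_t,b_t)|\ \big(\rho(a_t)\wedge\rho(b_t)\big)\Big].$$

Here $(a_t,b_t)$ is the skip containing $t$, and the expression inside the expectation is zero if there is none. For $t\in C$, the minimum is at most $\rho(t)/\kappa$.

Let $t^-<t<t^+$ be the points of $\mathcal N$ adjacent to $t$. The law of $((t-t^-)/h,(t^+-t)/h)$ does not depend on $h$ or $t$ and has absolutely continuous marginals. Moreover, $\mathbb E(t^+-t^-)=hd/m$. Let $\mathcal G$ be the event that both $t^\pm$ lie in $C$. Applying Lemma 5.1(iii) on both sides of $t$ gives

$$w_h(t)\le\frac mh\,\mathbb E\big[(t^+-t^-)(\rho(t^-)\wedge\rho(t^+));\mathcal G\big]+\frac{m\rho(t)}{\kappa}\Big(\mathbb E\Big[\frac{t^+-t^-}h;\mathcal G^c\Big]+2M'\,\mathbb P(\mathcal G^c)\Big).$$

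In particular $w_h(t)\lesssim\rho(t)$, uniformly in $h$ and $t$. At almost every $t\in C\cap\ell$ we have $\mathbb P(\mathcal G)\to1$ and $\rho(t^\pm)\to\rho(t)$ in probability. So $\limsup w_h(t)\le d\rho(t)$. The result follows from the reverse Fatou lemma and the identity $d\int(\nabla F\cdot\theta)^2d\theta=|\nabla F|^2$. ∎

**Proposition 5.3.** *Along a sequence $h\to0$, let $f_h$ be uniformly bounded and converge weakly in $L^2(\pi)$ to $f$. If $\mathcal E_h(f_h)\to e<\infty$, then $f\in\mathcal D$ and $\mathcal E(f)\le e$.*

*Proof.* Assume $|f_h|\le1$. Fix a bounded open convex set $\Omega'$ with closure in $\Omega$, and put $C'=C\cap\Omega'$. For $\eta>0$, let $W_\eta$ be the set of $(x,\theta)$ such that both rays from $x$ in the directions $\pm\theta$ meet $C'$ in length greater than $\eta$. Put $W=\bigcup_\eta W_\eta$. These sets meet each line in an open interval, and $W$ contains almost every $(x,\theta)$ with $x\in C'$.

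*Step 1: extension along lines.* Let $\tau=\min\{j\ge0:x+hL_j\theta\in C'\}$, and define

$$u_h(x,\theta)=\mathbb E\big[f_h(x+hL_\tau\theta);\tau<\infty\big],\qquad Q_h(x,\theta,r)=\frac{u_h(x+hr\theta,\theta)-u_h(x,\theta)}h .$$

Then $u_h=f_h$ on $C'$, and $\mathbb EQ_h(x,\theta,R)=0$ for $x\notin C'$.

Start the skipping chain at $x\in C'$ with direction $\theta$, and let $T'$ be its first return time to $C'$. The sequence $u_h(Z_{j\wedge T'},\theta)$, $j\ge1$, is a bounded martingale. Its limit is $f_h(Z_{T'})\mathbf 1_{T'<\infty}$, since $u_h$ vanishes once the chain has left $\Omega'$. Orthogonality of increments gives

$$h^2\sum_{j\ge0}\mathbb E\big[Q_h(Z_j,\theta,R_{j+1})^2;\,j<T'\big]=\mathbb E\big(f_h(Z_{T'})\mathbf 1_{T'<\infty}-f_h(x)\big)^2.\tag{7}$$

Integrate (7) over those $(x,\theta)$, $x\in C'$, whose forward ray meets $C'$ in length greater than $\eta$. The right side splits into three parts.

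* If $T'$ is finite and $T'\le K_h$, then $T'=T$ by convexity. This part is $\lesssim h^2\mathcal E_h(f_h)$, because $\rho$ is bounded below on $\Omega'$.
* The event $K_h<T'<\infty$ forces $hL_{K_h}\le\operatorname{diam}\Omega'$. Its probability is at most $e^{\operatorname{diam}\Omega'/h}(\mathbb Ee^{-R})^{K_h}=o(h^2)$.
* By (5), the event $T'=\infty$ contributes on each line at most $hm$ times the probability that $\mathcal N$ misses the final portion of $C'\cap\ell$ of length $\eta$. By Lemma 5.1(iii), the expected length of this portion passed before the first visit is $\lesssim h$. Markov's inequality bounds the total contribution by a constant times $h^2/\eta$.

On the left side, reverse the walk. The resulting weight of $h^2\,\mathbb EQ_h(y,\theta,R)^2$ at $(y,\theta)\in W_\eta$ is the probability that the backward walk from $y$ visits $C'$ at some time $j\ge0$. For small $h$ this is at least $p_0$. Hence, for each fixed $\eta$,

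$$\limsup_{h\to0}\int_{W_\eta}\mathbb E\,Q_h(x,\theta,R)^2\,dx\,d\theta<\infty.\tag{8}$$

*Step 2: passage to the limit.* Along a subsequence, $u_h\to u$ weakly-$*$ in $L^\infty$, and $Q_h\to Q$ weakly in the $L^2$ space of (8) for every $\eta$. We have $u(x,\theta)=f(x)$ for $x\in C'$.

Let $\psi=\psi_1(\ell)\psi_2(t)$ be supported in $W_\eta$, with $\psi_1$ bounded and $\psi_2\in C_c^\infty$. Let $\chi$ be bounded with compact support. Moving the difference quotient onto $\psi$ yields

$$\int\psi\,\mathbb E[\chi(R)Q]\,dx\,d\theta=-\mathbb E[R\chi(R)]\int u\,\partial_t\psi\,dx\,d\theta .$$

Thus, on almost every line, $u$ has a locally absolutely continuous version in $W$, with derivative $g$ satisfying $Q(x,\theta,r)=r\,g(x,\theta)$. Since $\mathbb EQ_h=0$ off $C'$, we have $g=0$ off $C'$.

Now keep only the moves with $T=1$. For any $n$,

$$2\rho(C)\,\mathcal E_h(f_h)\ge\int_{W_\eta}\mathbb E\Big[Q_h^2\,\mathbf 1_{C'}(x)\mathbf 1_{C'}(x+hR\theta)\,\big(\rho(x)\wedge\rho(x+hR\theta)\wedge n\big)\Big]dx\,d\theta .$$

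The weight multiplying $Q_h^2$ converges boundedly in measure to $\mathbf 1_{C'}(\rho\wedge n)$. Use weak lower semicontinuity, and then let $n\to\infty$ and $\eta\to0$. This gives

$$d\int\!\!\int_{C'}g^2\rho\,dx\,d\theta\le2\rho(C)e .$$

*Step 3: linearity in the direction.* For almost every $\theta$, the function $f\mathbf 1_C$ has approximate directional derivative $g(x,\theta)$ at almost every $x\in C'$. We use [8, Theorem 3.1.4]: a measurable function is approximately differentiable at almost every point where its $d$ approximate partial derivatives exist, and these derivatives give its approximate differential.

Apply this in bases consisting of such directions. It shows that $g(x,\theta)=v(x)\cdot\theta$ almost everywhere, where $v$ is the approximate gradient of $f$ on $C$. Set $v=0$ off $C$. Letting $\Omega'$ increase to $\Omega$, we obtain (4) and $\frac12\int|v|^2d\pi\le e$. In particular $v\in L^2_{\rm loc}(\Omega)$, and Theorem 3.2 completes the proof. ∎

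*Proof of Theorem 3.1.* Put $\mathcal L_h=h^{-2}(I-P_h)$, $G_h=(I+\mathcal L_h)^{-1}$ and $G=(I+\mathcal L)^{-1}\Pi$. For bounded $g$, the function $G_hg$ is bounded by $\|g\|_\infty$ and minimises $\mathcal E_h(u)+\|u-g\|^2$. Similarly, $Gg$ is the unique minimiser of $\mathcal E(u)+\|u-g\|^2$ on $\mathcal D$.

Propositions 5.2 and 5.3 show that every weak limit point of $G_hg$ is $Gg$, and that $\|G_hg-g\|\to\|Gg-g\|$. The convergence is therefore strong. By density, $G_h\to G$ strongly on $L^2(\pi)$. These operators are self-adjoint with spectrum in $[0,1]$. Applying the continuous function $s\mapsto e^{-t(1/s-1)}$, with value $0$ at $0$, gives $e^{-t\mathcal L_h}\to T_t$ strongly.

It remains to pass to discrete time. We have

$$\sup_{\lambda\in[0,1]}\big|\lambda^{n_h}-e^{-t(1-\lambda)/h^2}\big|\to0 .$$

The spectral measure of $P_h$ associated with $f$ gives $[-1,0)$ mass at most $\langle f,(I-P_h)f\rangle$. This tends to zero for continuous compactly supported $f$, because the first proposal lies in $C$ with stationary probability tending to one. By density it tends to zero for all $f$. Hence $P_h^{n_h}f\to T_tf$.

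The operators are contractions of $L^1(\pi)$, so they also converge strongly there. Reversibility then gives convergence in total variation, and the Markov property gives the last assertion. ∎

### 5.2 Proof of Theorem 3.2

We first prove a planar statement in which one endpoint may range over a larger set. This freedom is what allows us to pass to higher dimensions.

**Proposition 5.4.** *Let $C\subset B\subset\mathbb R^2$ be bounded Borel sets with $|C|>0$. Let $v\in L^2(\mathbb R^2;\mathbb R^2)$ vanish off $C$, and let $F:B\to\mathbb R$ be Borel. Write*

$$F_b(z)=F(b)+I(b,z).$$

*Suppose that $F_b(c)=F(c)$ for a.e. $(b,c)\in B\times C$. Then, for a.e. $z\in\operatorname{hull}(B)$, the function $b\mapsto F_b(z)$ is a.e. constant on $B$.*

Until this is proved, put $\Omega=\operatorname{hull}(B)$. Let $S$ be the essential support of $C$ and let $U=\Omega\setminus S$. We may assume $C\subset S$. The set

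$$C_0=\{c\in C:F_b(c)=F(c)\text{ for a.e. }b\in B\}$$

has full measure in $C$. Write $D(z,r)$ for the open disc.

For Borel sets $A\subset B$ and $E\subset\mathbb R^2$, let $\operatorname{cone}(z,A)$ be the union of the segments $[z,b]$, $b\in A$. For $z\in\overline\Omega$, polar coordinates about $z$ give

$$J(z;A,E):=\int_A\int_{[b,z]\cap E}|v|\,ds\,db\ \lesssim\int_{E\cap\operatorname{cone}(z,A)}\frac{|v(y)|}{|y-z|}\,dy.\tag{9}$$

The constant depends only on $\operatorname{diam}B$.

**Lemma 5.5.** *Let $z_n\to z$ in $\overline\Omega$. Suppose that $J(z;A,D(z,r))<\infty$ for some $r>0$, and that*

$$\lim_{r\to0}\limsup_{n\to\infty}J(z_n;A,D(z,r))=0 .$$

*Then $\int_A|F_b(z_n)-F_b(z)|\,db\to0$.*

*Proof.* The hypotheses allow us to replace $v$ by $v\mathbf 1_{D(z,r)^c}$ for a small fixed $r$. Approximate this field in $L^1$ by a continuous compactly supported field vanishing on $D(z,r/2)$. When $|z_n-z|<r/4$, estimate (9) bounds the resulting error by a constant times $r^{-1}$ times the $L^1$ error. For a continuous field the convergence is uniform in $b$. ∎

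The next lemma treats points of $S$. Near such a point the set $C$ may be extremely sparse, but the field $v$ is then equally sparse.

**Lemma 5.6.** *If $a\in S$ and $\int|v(y)|\,|y-a|^{-1}dy<\infty$, then $F_b(a)$ is a.e. constant in $b\in B$.*

*Proof.* Fix $\delta>0$ and put $\epsilon=\|v\|_{L^2(D(a,2\delta))}$. We claim that some $c_\delta\in C_0\cap D(a,3\delta/2)$ satisfies

$$\int_{D(a,2\delta)}\frac{|v(y)|}{|y-c_\delta|}\,dy\lesssim\epsilon,\tag{10}$$

with an absolute constant.

Let $D_j=D(a,\delta(1+2^{-j}))$ and $m_j=|C\cap D_j|$ for $j\ge0$. The $m_j$ are bounded below by $|C\cap D(a,\delta)|>0$. So there is a first $k$ with $m_{k+1}\ge m_k/16$, and $m_j\lesssim16^{-j}\delta^2$ for $j\le k$. Since $v$ vanishes off $C$, we have $\int_{D_j}|v|\le\epsilon m_j^{1/2}$.

Put $E=C\cap D_{k+1}$. By rearrangement, $\int_E|y-c|^{-1}dc\lesssim|E|^{1/2}$ for all $y$. Hence

$$\frac1{|E|}\int_E\int_{D_k}\frac{|v(y)|}{|y-c|}\,dy\,dc\lesssim\epsilon\Big(\frac{m_k}{m_{k+1}}\Big)^{1/2}\le4\epsilon .$$

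For $j<k$, the set $D_j\setminus D_{j+1}$ is at distance at least $2^{-j-2}\delta$ from $E$. Its contribution to the integral in (10) is therefore $\lesssim\epsilon\,4^{-j}2^{j}$ at every $c\in E$. Summing over $j$ proves the claim.

Outside $D(a,2\delta)$ we have $|y-c_\delta|\ge|y-a|/4$. As $\epsilon\to0$ with $\delta$, estimates (9) and (10) verify the hypotheses of Lemma 5.5 for $c_\delta\to a$ and $A=B$. Since $F_b(c_\delta)$ is a.e. constant in $b$, so is $F_b(a)$. ∎

We turn to points of $U$. A *contact* is a pair $(a,D)$, where $D$ is an open disc disjoint from $S$ and $a\in S\cap\partial D$. Its *half-plane* $H$ is the open half-plane containing $D$ whose boundary is tangent to $D$ at $a$. For a.e. $b\in B\cap H$, the value $F_b(a)$ is defined, because $[a,b]$ begins inside $D$. No integrability condition at $a$ is needed.

**Lemma 5.7.** *Let $(a,D)$ be a contact with $|B\cap H|>0$.*

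*i) $F_b(a)$ equals a constant $\alpha(a,D)$ for a.e. $b\in B\cap H$.*

*ii) Let $x\in H$ and $\gamma\in\mathbb R$ satisfy $F(c)=\gamma+I(x,c)$ for a.e. $c\in C$ near $a$. Suppose that, for each $r>0$, the segment $(x,c]$ meets $S$ only inside $D(a,r)$ whenever $c$ is close enough to $a$. Then $\alpha(a,D)=\gamma$.*

*Proof.* For (i), choose any $x\in H$. Let $A\subset B\cap H$ be a compact set of positive measure that avoids the line through $x$ and $a$.

Take a smaller disc internally tangent to $D$ at $a$, and let $D_s$ be its open $s$-neighbourhood. The sets $E_s=C\cap D_s$ have positive measure and shrink to $a$ as $s\to0$. There is $r>0$ such that, for all small $s$,

$$[b,c]\cap D(a,r)\subset D_s\qquad\text{for all }c\in E_s,\ b\in A\cup\{x\}.$$

Indeed, the directions from $c$ to $b$ point uniformly into $H$. For small $r$, the point at distance $2r$ from $c$ in such a direction lies in the smaller disc, and $D_s$ is convex.

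Use polar coordinates $(\tau,\vartheta)$ centred at $x$. Let $Y$ be the set of angles whose ray meets $E_s$ in positive length, so that $|Y|>0$. Define

$$g(\vartheta)=\Big(\int|v|^2\mathbf 1_{E_s}(\tau,\vartheta)\,d\tau\Big)^{1/2}.$$

Then $g=0$ off $Y$, and $\|g\|_2\lesssim\|v\|_{L^2(E_s)}\to0$.

Let $c\in E_s$ have angle $\vartheta$. If $y\in E_s\cap\operatorname{cone}(c,A)$ has angle $\vartheta'$, then $|y-c|$ is comparable to $|\vartheta'-\vartheta|$, because $A$ avoids the line through $x$ and $a$. On the ray with angle $\vartheta'$, such points $y$ therefore occupy length $\lesssim|\vartheta'-\vartheta|$. By (9) and the Cauchy–Schwarz inequality on each ray,

$$J(c;A,E_s)\lesssim\int\frac{g(\vartheta')}{|\vartheta'-\vartheta|^{1/2}}\,d\vartheta'=:\Gamma(\vartheta).\tag{11}$$

The bound is the same for all points of $E_s$ on the ray. Moreover,

$$\int_Y\Gamma\lesssim|Y|^{1/2}\int_Yg\le|Y|\,\|g\|_2 .$$

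So $\Gamma(\vartheta)\lesssim\|g\|_2$ on a subset of $Y$ of positive measure. Choose such a ray on which $g$ is finite and almost every point of $E_s$ lies in $C_0$. For (ii), also require the identity involving $\gamma$ to hold at almost every point of $E_s$ on the ray. Pick a point $c_s$ with these properties so close to the essential first point of $E_s$ on the ray that

$$\int_{[x,c_s]\cap E_s}|v|\,ds\le s .$$

Then $c_s\to a$ and $J(c_s;A,D(a,r))\to0$. By Lemma 5.5, $F_b(a)=\lim F(c_s)$ for a.e. $b\in A$. The admissible sets $A$ are closed under finite unions and exhaust $B\cap H$ up to a null set, which proves (i). In (ii), we have $|F(c_s)-\gamma|=|I(x,c_s)|\le s$ for small $s$. ∎

Say that two contacts $(a,D)$ and $(a',D')$ *face each other* if $a'\in H$, $a\in H'$, and the open segment $(a,a')$ misses $S$. In that case

$$\alpha(a,D)=\alpha(a',D').\tag{12}$$

To see this, note that both half-planes meet $S$, so both values are defined. Since $C\subset B$, Lemma 5.7(i) gives $F(c)=\alpha(a,D)+I(a,c)$ for a.e. $c\in C\cap H$. For $c$ near $a'$, an initial piece of $(a,c]$ of fixed length lies in $D$, and the middle piece stays away from the closed set $S$. So Lemma 5.7(ii) applies at $a'$, with $x=a$.

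For $z\in U$, let $D_z=D(z,\operatorname{dist}(z,S))$, and let $a$ be a nearest point of $S$. The half-plane of $(a,D_z)$ contains $z\in\operatorname{hull}(B)$, so it meets $B$ in positive measure. Define

$$\alpha(z)=\alpha(a,D_z).$$

Two different nearest points give contacts that face each other. By (12), the value does not depend on the choice.

**Lemma 5.8.** *The function $\alpha$ is locally constant on $U$.*

*Proof.* Let $z_n\to z\in U$. After passing to a subsequence, nearest points $a_n$ of $z_n$ converge to a nearest point $a$ of $z$. It suffices to show that $\alpha(z_n)=\alpha(z)$ for large $n$. Let $H$ be the half-plane of $(a,D_z)$.

Suppose first that $H\cap S=\emptyset$. Take a compact set $A\subset B\cap H$ of positive measure. For large $n$ and $b\in A$, the segment $(a_n,b]$ begins with a piece of fixed length in $D_{z_n}$, and its remainder lies in $H$. It therefore misses $S$. Hence $\alpha(z_n)=F(b)=\alpha(z)$ for a.e. $b\in A$.

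Suppose instead that there is $y\in H\cap S$. Put $o_t=a+t(y-a)$. Choose $t_0\in(0,1)$ and $\eta>0$ with $\overline D(o_{t_0},\eta)\subset D_z$. Let $t_1>t_0$ be the first time at which $\overline D(o_t,\eta)$ meets $S$, say at $a'$. Then $(a',D')$ is a contact, where $D'=D(o_{t_1},\eta)$. It faces $(a,D_z)$, for the following reasons.

* The disc moves into $H$, so $a'\in H$.
* Minimality of $t_1$ gives $(a'-o_{t_1})\cdot(y-a)\ge0$. Thus $(a-a')\cdot(a'-o_{t_1})<0$, which means that $a\in H'$.
* For $0<u<1$, the point $a+u(a'-a)$ is at distance $u\eta$ from $o_{ut_1}$. If $ut_1\ge t_0$, it lies in an earlier disc. Otherwise it lies in the image of $\overline D(o_{t_0},\eta)$ under the homothety with centre $a$ and ratio $ut_1/t_0$, and this image is contained in $D_z$. In either case it is not in $S$.

For large $n$, the contact $(a_n,D_{z_n})$ also faces $(a',D')$. Indeed, end pieces of $(a_n,a')$ of fixed length lie in the two discs, and the middle piece stays away from $S$. By (12), $\alpha(z_n)=\alpha(a',D')=\alpha(z)$. ∎

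*Proof of Proposition 5.4.* Lemma 5.6 applies at almost every point of $S$. It remains to fix $z\in U$ and prove that $F_b(z)=\alpha(z)$ for a.e. $b\in B$. Almost every $b\in B$ has the following properties.

(a) The point $b$ lies in $\Omega$ and is a density point of $B$ at which $F$ is approximately continuous. Also $F_b(c)=F(c)$ for a.e. $c\in C$.

(b) Almost every point of $[z,b]$ is a Lebesgue point of $v$, and the Hardy–Littlewood maximal function of $v$ is integrable on $[z,b]$.

(c) $\int_{D(y,r)}|v|^2\lesssim r$ for all $y\in[z,b]$ and $r>0$, with a constant depending on $z$ and $b$.

(d) The point $b$ is not the first point of $S$ on its ray from $z$.

For (b) and (c), recall that $v$ vanishes near $z$. Property (b) follows from the maximal theorem and polar coordinates. Property (c) holds whenever the one-dimensional maximal function of the angular marginal of $|v|^2$ is finite in the direction of $b$. Summing (c) over dyadic annuli gives

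$$\int_{D(y,r)}\frac{|v(w)|}{|w-y|}\,dw\lesssim r^{1/2}\qquad\text{for all }y\in[z,b].\tag{13}$$

If $[z,b]$ misses $S$, then $F_b(z)=F(b)$, and $\alpha(b)=\alpha(z)$ by Lemma 5.8. Lemma 5.7(ii), applied at a nearest point of $b$ with $x=b$, gives $\alpha(b)=F(b)$. This settles that case.

Otherwise, let $a\in\Omega$ be the first point of $S$ on $[z,b]$. Then $F_b(z)=F_b(a)$. By (13) and Lemma 5.6, there is a constant $\gamma$ with $F_{b'}(a)=\gamma$ for a.e. $b'\in B$. We show that $F_b(a)=\gamma=\alpha(z)$.

Put $y_u=a+u(b-a)$. The average of $|I(b',a)-I(b,a)|$ over $b'\in D(b,t)$ is at most a constant times

$$\int_0^1\frac1{|D(y_u,ut)|}\int_{D(y_u,ut)}|v(w)-v(y_u)|\,dw\,du+t\int_0^1|v(y_u)|\,du .$$

This tends to zero with $t$, by (b), (d) and dominated convergence. Together with (a), it gives $F_b(a)=\gamma$.

Next let $z_n\to a$ along $[z,a)$, so that $\alpha(z_n)=\alpha(z)$. Let $a_n$ be a nearest point of $z_n$, and put $r_n=|z_n-a_n|\to0$. Along a subsequence, $(z_n-a_n)/r_n$ converges to a unit vector $e$. Since $a\in\operatorname{hull}(B)$, there is a compact set $A\subset B$ of positive measure in the half-plane $\{(b'-a)\cdot e>0\}$.

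For large $n$, every segment from $a_n$ to $A$ stays in $D_{z_n}$ for a length $\gtrsim r_n$. This has two consequences. First, $F_{b'}(a_n)=\alpha(z)$ for a.e. $b'\in A$. Second, $|y-z_n|\lesssim|y-a_n|$ for every $y\ne a_n$ in $S\cap\operatorname{cone}(a_n,A)$. By (9), and (13) at $z_n$,

$$\limsup_nJ(a_n;A,D(a,r))\lesssim r^{1/2}.$$

Lemma 5.5 now gives $\gamma=\alpha(z)$. ∎

*Proof of Theorem 3.2.* Exhaust $\Omega$ by bounded open convex sets $\Omega_n$ with closures in $\Omega$. The hypothesis holds for $C\cap\Omega_n$ and $v\mathbf 1_{\Omega_n}$, and $\operatorname{hull}(C\cap\Omega_n)$ increases to $\Omega$. Extensions on these hulls agree where they overlap. We may therefore assume that $C$ is bounded and $v\in L^2(\mathbb R^d)$.

Let $B$ be the set of $z\in\Omega$ for which $c\mapsto f(c)+I(c,z)$ is defined and constant a.e. on $C$. Call the constant $F(z)$. By Fubini's theorem, $B$ and $F$ are Borel. By (4), after discarding a null set, $C\subset B$ and $F=f$ on $C$. By definition, $F(c)=F(b)+I(b,c)$ for a.e. $(b,c)\in B\times C$.

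We claim that

$$(1-t)b+tb'\in B\qquad\text{for a.e. }(b,b',t)\in B\times B\times(0,1).\tag{14}$$

For almost every affine two-plane $P$ with $|C\cap P|>0$, Proposition 5.4 applies to $C\cap P$, $B\cap P$ and the component of $v$ tangent to $P$. Put $z=(1-t)b+tb'$. The proposition gives

$$f(c)+I(c,z)=F(b)+I(b,z)$$

for a.e. $(b,b',c,t)\in(B\cap P)^2\times(C\cap P)\times(0,1)$. By the Blaschke–Petkantschin formula [17, Section 7.2], Lebesgue measure on triples in $\mathbb R^d$ has the same null sets as the measure obtained by choosing a plane and then three points in it. The identity therefore holds for a.e. $(b,b',c,t)\in B^2\times C\times(0,1)$. Its right side does not involve $c$, which proves (14). When $d=2$ no slicing is needed.

Let $O$ be the largest open set with $|O\setminus B|=0$. For all $t$ in a set of full measure, (14) shows that the continuous function $\mathbf 1_{(1-t)B}*\mathbf 1_{tB}$ vanishes a.e. off $B$. It is positive at $(1-t)b+tb'$ whenever $b,b'$ are density points of $B$, so all these points lie in $O$.

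It follows that $\overline O$ contains every density point of $B$. It also follows that $O$ is convex: for $b,b'\in O$ and any $t\in(0,1)$, choose an admissible $t'$ near $t$ and translate both points by $(t-t')(b'-b)$. Hence $O\supset\Omega$.

Thus, for a.e. $c\in C$, we have $F(z)=f(c)+I(c,z)$ for a.e. $z\in\Omega$. Polar coordinates show that $F\in L^1(\Omega)$, since $\int|v(y)||y-c|^{1-d}dy<\infty$ for a.e. $c$. They also show that

$$(z-c)\cdot(\nabla F-v)=0$$

in the sense of distributions away from $c$. Near any given point, use $d+1$ affinely independent choices of $c$ and subtract the resulting equations. This gives $\nabla F=v$, and so $F\in H^1_{\rm loc}(\Omega)$. ∎

### 5.3 Proof of Theorem 3.3

Here $L^2(\pi)$ and $L^2(C)$ have equivalent norms, and the weights in (6) are bounded above and below.

**Lemma 5.9.** *If $\|f_h\|+\mathcal E_h(f_h)$ is bounded along a sequence $h\to0$, then $(f_h)$ is precompact in $L^2(\pi)$.*

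*Proof. Step 1: uniformly bounded functions.* Suppose first that the $f_h$ are uniformly bounded, and extend them by zero. Fix $\delta>0$ and put $n=\lceil\delta/h\rceil$, so that $n\le K_h$ for small $h$.

Two points of $\mathcal N\cap C$ that are $n$ steps apart are joined by at most $n$ skips, and each skip occurs for at most $n$ such pairs. By the Cauchy–Schwarz inequality, (5) and (6),

$$\int_C\mathbb E\big[(f_h(Z_n)-f_h(x))^2;Z_n\in C\big]dx\lesssim n^2h^2\mathcal E_h(f_h)\lesssim\delta^2 .$$

Since $hL_n\to m\delta$ in probability and $\mathbf 1_C$ is continuous under translation in $L^2$,

$$\lim_{\delta\to0}\limsup_{h\to0}\ \mathbb E\int|f_h(x+hL_n\Phi)-f_h(x)|^2dx=0 .$$

Let $j(|\xi|)$ be the Fourier transform of the uniform measure on the sphere. It tends to zero at infinity because $d\ge2$. By Plancherel's theorem, the last expectation equals

$$2\int\big(1-\mathbb Ej(hL_n|\xi|)\big)\,|\hat f_h(\xi)|^2\,d\xi .$$

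For each $\delta$ there is $r_\delta$ such that the first factor in the integrand is at least $1/2$ when $|\xi|>r_\delta$ and $h$ is small. The high-frequency parts of $f_h$ are therefore asymptotically uniformly small. Restriction to bounded frequencies is a compact operator on $L^2(C)$, so $(f_h)$ is precompact.

*Step 2: tails.* Truncation decreases $\mathcal E_h$. By Step 1, it suffices to prove that $w=(|f_h|-n)_+$ satisfies $\lim_{n\to\infty}\limsup_h\|w\|=0$. Put $A=\{w>0\}$, so that $|A|\lesssim n^{-2}$.

For $x\in C$, let $\ell_{x,\theta}$ be the line through $x$ with direction $\theta$. Polar coordinates give

$$\int|\ell_{x,\theta}\cap(C\setminus A)|\,d\theta\gtrsim|C\setminus A|,\qquad\int|\ell_{x,\theta}\cap A|\,d\theta\lesssim|A|^{1/d}.$$

Call a line *good* if it meets $C\setminus A$ in length at least $\eta$ and meets $A$ in length at most $\delta_n$. All these lengths are at most $\operatorname{diam}C$. We can therefore choose $\eta,c>0$ depending only on $C$, and $\delta_n\to0$, so that for large $n$ the line $\ell_{x,\theta}$ is good with probability at least $c$, for every $x\in C$.

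On a good line, run the two-sided walk from $x\in A$. By Lemma 5.1(i), (ii) and Markov's inequality, there is a constant $M_1$ such that, for small $h$, the following hold together with probability at least $p_0/2$:

* the walk visits $C\setminus A$;
* at most $M_1/h$ of its points are within distance $\operatorname{diam}C$ of $x$;
* at most $M_1(1+\delta_n/h)$ of its points are in $A$.

For small $h$ we have $M_1/h\le K_h$. On this event, $x$ is then joined to a zero of $w$ by at most $M_1/h$ skips. Hence

$$w(x)^2\le\frac{M_1}h\sum_{\rm skips}(w(b)-w(a))^2 .$$

Apply (5), using the third property to bound the number of points $x$ that are counted. This gives

$$\frac{p_0}2\int_\ell w^2\le M_1^2(h+\delta_n)\,\frac mh\,\mathbb E\sum_{\rm skips}(w(b)-w(a))^2 .$$

Integration over the good lines yields $\|w\|^2\lesssim(h+\delta_n)\,\mathcal E_h(f_h)$, as required. ∎

*Proof of Theorem 3.3.* On a fixed finite-dimensional subspace of $\mathcal D$, Proposition 5.2 shows that the forms $\mathcal E_h$ are bounded as $h\to0$, and that each of their limit points is at most $\mathcal E$. Hence $\limsup h^{-2}\lambda_k(h)\le\nu_k(C)$.

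Conversely, suppose that $h^{-2}\lambda_k(h)\to\lambda<\infty$ along a sequence. Choose orthonormal functions $f_h^0,\dots,f_h^k$ on whose span $\mathcal E_h\le(\lambda+o(1))\|\cdot\|^2$. By Lemma 5.9, they converge strongly along a subsequence to an orthonormal family.

Let $f$ be a unit vector in the span of that family. Proposition 5.3, applied to truncations, shows that every truncation of $f$ lies in $\mathcal D$ and has energy at most $\lambda$. Since the form is closed, the same holds for $f$. Thus $\nu_k(C)\le\lambda$.

Finally, the Poincaré inequality on the bounded convex set $\Omega$ gives

$$\operatorname{Var}_\pi f\lesssim\int_\Omega|\nabla F|^2=\int_C|\nabla F|^2\lesssim\mathcal E(f),$$

so $\nu_1(C)>0$. ∎

### 5.4 Proof of Theorem 3.4

(i) By truncation, $\nu_k(C)$ may be computed using subspaces of bounded functions. If $f\in\mathcal D(C)$ is bounded, then its extension $F$ is bounded, by uniqueness. The map $f\mapsto F|_{C'}$ is linear and injective into $\mathcal D(C')$. It does not increase the Rayleigh quotient, because

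$$\int_{C'}|\nabla F|^2\rho=\int_C|\nabla F|^2\rho,\qquad\int_{C'}F^2\rho\ge\int_CF^2\rho .$$

(ii) Let $\sigma=\rho\mathbf 1_\Omega/\rho(\Omega)$. Since $\Omega$ is convex, $\sigma$ has a log-concave density with respect to the standard Gaussian measure. It therefore satisfies the Gaussian isoperimetric inequality [1, 3], with profile $\mathcal I=\phi\circ\Psi^{-1}$. Combined with the coarea formula, this says that for $F\in H^1_{\rm loc}(\Omega)$ and $a<b$,

$$\int_{\{a<F<b\}}|\nabla F|\,d\sigma\ge\int_a^b\mathcal I\big(\sigma(F>t)\big)\,dt.\tag{15}$$

Take $f\in\mathcal D$ with $\pi$-median zero. For $t\ge0$, put $\mu(t)=\sigma(C\cap\{F>t\})$. Then

$$\mu(t)\le\varepsilon/2,\qquad\mu(t)\le\sigma(F>t)\le1-\varepsilon/2 .$$

The profile is symmetric about $1/2$ and increasing on $[0,1/2]$. Hence $\mathcal I(\sigma(F>t))\ge\mathcal I(\mu(t))$.

For $s\ge\beta$, define $u(s)=\inf\{t\ge0:\mu(t)\le\Psi(s)\}$. This function is nondecreasing, satisfies $u(\beta)=0$, and has

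$$\int_\beta^\infty u^2\phi=\int_CF_+^2\,d\sigma .$$

Let $\beta\le s<s'$, and put $a=u(s)$ and $b=u(s')$. For $a<t<b$ we have $\mathcal I(\mu(t))\ge\phi(s')$. Also

$$\sigma(C\cap\{a<F<b\})\le\Psi(s)-\Psi(s')\le(s'-s)\phi(s).$$

Since $\nabla F$ vanishes off $C$, inequality (15) and the Cauchy–Schwarz inequality give

$$\frac{(u(s')-u(s))^2}{s'-s}\cdot\frac{\phi(s')^2}{\phi(s)}\le\int_{\{a<F<b\}}|\nabla F|^2\,d\sigma .$$

Sum this over partitions of compact intervals and refine them. We find that $u$ is locally absolutely continuous on $[\beta,\infty)$, with $\int_\beta^\infty u'^2\phi\le\int_{\{F>0\}}|\nabla F|^2d\sigma$. Therefore

$$\Lambda(\beta)\int_CF_+^2\,d\sigma\le\int_{\{F>0\}}|\nabla F|^2\,d\sigma .$$

Adding the same inequality for $-F$ and dividing by $\varepsilon$ yields $\Lambda(\beta)\operatorname{Var}_\pi f\le2\mathcal E(f)$. This is the first inequality.

Extension by zero shows that $\Lambda$ is nondecreasing, and $\Lambda(0)=1$ by the Gaussian Poincaré inequality for odd functions. If $u(\beta)=0$ and $u$ has bounded support, integration by parts gives

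$$\beta\int_\beta^\infty u^2\phi\le\int_\beta^\infty s\,u^2\phi=2\int_\beta^\infty uu'\phi .$$

The Cauchy–Schwarz inequality and approximation give $\Lambda(\beta)\ge\beta^2/4$.

Finally, let $\rho$ be standard Gaussian and $C=\{|x_1|>\beta\}$, so that $\Omega=\mathbb R^d$ and $\varepsilon=2\Psi(\beta)$. For $u$ admissible in the definition of $\Lambda(\beta)$, set $F(x)=\operatorname{sign}(x_1)\,u(|x_1|)$ on $C$ and $F=0$ on the slab. Its restriction to $C$ lies in $\mathcal D$, has mean zero, and has Rayleigh quotient $\frac12\int_\beta^\infty u'^2\phi$. Taking the infimum over $u$ proves equality. ∎
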